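\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1:}~}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{SeedGuard: Optimal Provable Robustness for\\ Multi-label Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing turns a multi-label classifier that tolerates Gaussian noise into one that tolerates adversarial perturbations. MultiGuard does so by predicting the $k$ labels that receive the most votes under noise. We ask how much robustness the best possible defense can extract from the same base classifier. Suppose the base classifier predicts $k$ of $c$ labels and has precision $p$ under noise of standard deviation $\sigma$. Then no defense can guarantee precision above $\Phi(\Phi^{-1}(p)-R/\sigma)$ against perturbations of $\ell_2$-norm $R$, and the precision of MultiGuard can be zero. We propose SeedGuard, which divides each label's votes by a random number that is drawn once and published. The resulting classifier is deterministic. It approaches the optimal value when $k\gg 1+(R/\sigma)^2\ln(c/k)$, for every base classifier, data distribution, and input dimension. The logarithmic term is necessary: when $k\ll (R/\sigma)^2\ln(c/k)$, there are tasks on which every deterministic classifier has robust precision close to zero. We also determine the asymptotically optimal guarantee for recall, and SeedGuard attains it with no condition on $c$.
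\end{abstract}

\section{Introduction}

In \emph{multi-label classification}, an input has a set of ground truth labels and a classifier predicts a set of labels. The quality of a prediction is the size of the intersection of the two sets, normalized to give precision or recall. An attacker tries to shrink this intersection by slightly perturbing the input.

Jia, Qu, and Gong~\cite{multiguard} gave the first provable defense for this setting. Their MultiGuard runs a \emph{base classifier} on noisy copies of the input, predicts the $k$ most frequent labels, and lower bounds the intersection size under attack. Their analysis, like most work on randomized smoothing, fixes the voting rule and then certifies it. This leaves a more basic question open. \emph{Given a base classifier with a certain precision or recall under noise, what is the largest precision or recall under attack that any defense can guarantee, and can a deterministic classifier achieve it?}

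\para{Our work} We answer both parts of the question when many labels are predicted. Let $\sigma$ be the noise level, $R$ the perturbation size, and $\Phi$ the standard Gaussian distribution function. Write
\[
r=R/\sigma,\qquad T_r(p)=\Phi(\Phi^{-1}(p)-r).
\]
Suppose the base classifier and the defense both predict $k$ of $c$ labels, and the base classifier has precision $p$ under noise. No defense can guarantee precision above $T_r(p)$, even if it uses secret randomness and knows the data distribution. Voting is far from this limit: for every $p<1$, the precision of MultiGuard can be $0$.

Our defense, \emph{SeedGuard}, changes one step of MultiGuard. Each label receives a random \emph{handicap}, and labels are ranked by votes divided by handicap. The handicaps are drawn once and revealed to the attacker. Our main result is the following threshold, for bounded $r$ and large $c/k$:
\[
\begin{array}{c}\text{best robust precision that deterministic}\\ \text{classifiers can guarantee}\end{array}
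\approx
\begin{cases}
T_r(p) & \text{if } k\gg 1+r^2\ln(c/k),\\
0 & \text{if } k\ll r^2\ln(c/k).
\end{cases}
\]
SeedGuard attains the first line. The second line holds for all deterministic classifiers, whether or not they use smoothing. For recall, SeedGuard is asymptotically optimal regardless of $c$.

There are two challenges. First, an attacker who sees the handicaps can try to promote exactly those wrong labels whose handicaps are small. We must control all perturbations at once, and a union bound over the ball would depend on the input dimension. Instead, we split off a small part of the noise and use it to transfer a single concentration inequality from the clean input to the whole ball. Second, the impossibility result must defeat classifiers with no known structure. We show that the useful predictions of any deterministic classifier vary so much inside a small ball that one of them lies almost entirely in a random set of wrong labels.

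In summary, our contributions are:
\begin{itemize}
\item We propose SeedGuard and derive its certified intersection size (Theorem~\ref{thm:cert}).
\item We determine the asymptotically optimal robust precision and recall over all defenses. SeedGuard attains both, and MultiGuard attains neither (Theorems~\ref{thm:prec} and~\ref{thm:rec}, Proposition~\ref{prop:vote}).
\item We prove that deterministic classifiers need $k=\Omega(r^2\ln(c/k))$ to guarantee any constant precision (Theorem~\ref{thm:prec}).
\item We give a variant for small $k$. For single-label prediction in the high-recall range, it is exactly optimal and halves the worst-case error of majority voting (Theorem~\ref{thm:small}).
\end{itemize}

\section{Background and Related Work}

\para{Randomized smoothing} Building on Lecuyer et al.~\cite{lecuyer}, Cohen et al.~\cite{cohen} certified the majority vote under Gaussian noise. Jia et al.~\cite{topk} treated top-$k$ prediction, and MultiGuard~\cite{multiguard} treated multi-label classification. The certificates in~\cite{cohen,topk} are tight for the voting classifier given the label probabilities. This kind of tightness does not compare voting with other defenses. Further work uses derivatives~\cite{mohapatra}, locality of the outputs~\cite{localized}, or a metric on the output space~\cite{center}.

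\para{Classifiers with secret randomness} One can simply return the base classifier's prediction on a fresh noisy input~\cite{pinot}. Zargarbashi et al.~\cite{rcp} used the convexity of $T_r$ to show that an average success rate $p$ then drops to no less than $T_r(p)$ under attack. We use the same averaging step. Their guarantee is an expectation over noise that must stay hidden, and an attacker who resubmits an input can wait for a bad draw~\cite{lucas}. SeedGuard reaches the same value with a fixed classifier that the attacker knows completely.

\para{Randomized versus deterministic classifiers} For binary classification, thresholding converts a randomized classifier into a deterministic one that is at least as robust~\cite{gnecco23}. With more classes this fails. Gnecco Heredia et al.~\cite{gnecco25} construct gaps in robust accuracy that approach $1/2$, using conflict hypergraphs (see also~\cite{countable}). These works assume one correct label per input. Fawzi et al.~\cite{fawzi} used isoperimetry to show that a partition of Gaussian space into many classes is fragile. Our impossibility result is related, but we must make nearly all of $k$ predictions wrong at once, on a task where many labels are correct.

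\para{Techniques we build on} Ranking by weight divided by a uniform number is sequential Poisson sampling~\cite{ohlsson}, also called priority sampling~\cite{priority}. Cotter et al.~\cite{cotter} derandomize classifiers with hashed thresholds when there is no attacker. Our small-$k$ variant uses exponential clocks, as in rounding algorithms for multiway cut~\cite{clocks}. Our uniform bound uses the PAC-Bayesian change of measure with Gaussian distributions~\cite{pacbayes}. Our limits for randomized defenses use orthogonal codes, which are classical in information theory (see~\cite{ppv}). Lemma~\ref{lem:spread} is a version of the planting argument of Mossel et al.~\cite{mnsz} for the spread lemma of Alweiss et al.~\cite{alwz}.

\section{Our SeedGuard}

\subsection{Building our SeedGuard}

\para{Label probability} Inputs lie in a Euclidean space of any dimension, labels lie in $[c]=\{1,\dots,c\}$, and all classifiers are Borel measurable. The base classifier $f$ maps an input $\x$ to a set $f_{k'}(\x)$ of $k'$ labels. Let $Z$ be a standard Gaussian vector. Following~\cite{multiguard}, the \emph{label probability} of $i$ is
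\[
p_i(\x)=\Pr\big(i\in f_{k'}(\x+\sigma Z)\big),\qquad\text{so that}\qquad \sum_{i=1}^c p_i(\x)=k'.
\]

\para{Our seeded multi-label classifier} Fix an \emph{offset} $b>0$. The \emph{seed} consists of independent handicaps $v_1,\dots,v_c$, each uniform on $[b,b+1]$. SeedGuard predicts
\[
g_k(\x)=\text{the $k$ labels with the largest values of } p_i(\x)/v_i,
\]
where $k\le c$ and ties are broken by label index. Equal handicaps would give MultiGuard. The offset keeps extremely rare labels from winning through tiny handicaps. We write $\kappa=k/k'$. Note that $g_k$ does not depend on $R$.

\para{Certified intersection size} For an input $\x$ with ground truth labels $L$, a number $e$ is a \emph{certified intersection size}~\cite{multiguard} if
\[
\min_{\|\delta\|_2\le R}|L\cap g_k(\x+\delta)|\ge e .
\]
The clean pair $(\x,L)$ and the base classifier are independent of the seed. The perturbation $\delta$ may depend on everything, including the seed.

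\subsection{Deriving the Certified Intersection Size}

\para{Derivation sketch} Take $\lambda$ slightly below $\kappa$, and say that label $i$ \emph{qualifies} at $\x'$ if $v_i<\lambda p_i(\x')$. If at most $k$ labels qualify, SeedGuard predicts all of them. At a fixed $\x'$, labels qualify independently, so we can bound the total number of qualifying labels from above and the number in $L$ from below. We need both bounds at all $\x'$ in the ball.

To this end, we write the noise as $\rho\sigma Z+\sqrt{1-\rho^2}\,\sigma Z'$ with independent $Z$ and $Z'$. For small $\rho$, hypercontractivity shows that conditioning on $Z$ barely changes the label probabilities. Hence each count at $\x'$ is bounded by an average over a narrow Gaussian centered at $\x'$. All these narrow Gaussians are within relative entropy $r^2/(2\rho^2)$ of the one centered at $\x$. One exponential moment bound at $\x$ therefore controls them all.

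\begin{theorem}[Certified Intersection Size]\label{thm:cert}
Let $f$ be any base classifier, $b>0$, $R\ge 0$, and $\alpha\in(0,1]$. Define
\[
\Lambda=\ln\Big(3+\frac{\kappa}{b}\Big),\qquad
\varepsilon=\max\Big\{\Big(\frac{5r^2\Lambda}{k}\Big)^{1/4},\Big(\frac{\ln(2/\alpha)}{k}\Big)^{1/2}\Big\},\qquad
\lambda=(1-18\varepsilon)\kappa .
\]
Fix an input $\x$ and a set $L\subseteq[c]$. With probability at least $1-\alpha$ over the seed, the following hold simultaneously for all $\delta$ with $\|\delta\|_2\le R$:
\begin{align}
g_k(\x+\delta)&\supseteq\{i: v_i<\lambda p_i(\x+\delta)\},\label{eq:a}\\
|L\cap g_k(\x+\delta)|&\ge \sum_{i\in L}\min\{1,\kappa p_i(\x+\delta)\}-36\varepsilon k-2b|L|.\label{eq:b}
\end{align}
On this event, $e_1$ below is a certified intersection size, and so is $e_2$ if $k\le k'$:
\begin{equation}\label{eq:e}
e_1=\big|\{i\in L: v_i<\lambda T_r(p_i(\x))\}\big|,\qquad
e_2=k\,T_r\Big(\frac1{k'}\sum_{i\in L}p_i(\x)\Big)-36\varepsilon k-2b|L|.
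\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:cert}. \end{proof}

We make three remarks.
\begin{itemize}
\item The bounds involve neither the input dimension nor $c$.
\item When $k=k'$, the sum in~\eqref{eq:b} equals $\E|L\cap f_{k}(\x+\delta+\sigma Z)|$. So, up to the error terms, SeedGuard does as well at every perturbation as the classifier with secret noise. It keeps any benefit that comes from one perturbation being unable to attack many labels at once.
\item We did not optimize the constants, and the theorem is informative only for very large $k$. Theorem~\ref{thm:small} covers small $k$.
\end{itemize}

\subsection{Computing the Certified Intersection Size}

\para{Estimating label probability bounds} Both $e_1$ and $e_2$ are nondecreasing in the label probabilities of $L$, and no other label probability appears in them. Run $f$ on $n$ independent noisy copies of $\x$, and let $n_i$ count the predictions of label $i$. Fix $\alpha'\in(0,1)$ and let $\alpha''=\alpha'/(|L|+1)$. For $i\in L$, let $\underline{p_i}$ be the one-sided Clopper--Pearson lower bound~\cite{cp} with error probability $\alpha''$. By Hoeffding's inequality,
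\[
\underline{p_L}=\max\Big\{0,\ \frac{1}{nk'}\sum_{i\in L}n_i-\sqrt{\frac{\ln(1/\alpha'')}{2n}}\Big\}
\]
is a lower bound on $\frac1{k'}\sum_{i\in L}p_i(\x)$ with the same error probability.

\para{Complete algorithm} Substitute these bounds into~\eqref{eq:e}. Return $\max\{e_1,e_2\}$ if $k\le k'$, and $e_1$ otherwise. The result is a certified intersection size with probability at least $1-\alpha-\alpha'$ over the seed and the samples.

\section{Evaluation}

Our evaluation is mathematical. We compare defenses by what they guarantee over all base classifiers and data distributions.

\subsection{Setup}

\para{Tasks} A \emph{task} consists of a base classifier and a distribution of pairs $(\x,L)$, in any dimension. When we discuss recall, $L$ is nonempty. The \emph{noisy precision} and \emph{noisy recall} of a task are
\[
\E\Big[\frac1{k'}\sum_{i\in L}p_i(\x)\Big]\qquad\text{and}\qquad \E\Big[\frac1{|L|}\sum_{i\in L}p_i(\x)\Big].
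\]

\para{Evaluation metrics} For a classifier $h$ that predicts $k$ labels, let $e_h(\x,L)=\inf_{\|\delta\|_2\le R}|L\cap h(\x+\delta)|$. If $h$ is randomized, we take the expectation over its secret coins inside the infimum. The \emph{robust precision} of $h$ is $\E[e_h/k]$, and its \emph{robust recall} is $\E[e_h/|L|]$. These are the quantities that the certified top-$k$ precision and recall of~\cite{multiguard} bound from below. For SeedGuard, we average over the seed \emph{outside} the infimum. So on each task, some fixed seed gives a deterministic classifier that meets our bounds.

\para{Compared methods} We compare with MultiGuard and with all classifiers that predict $k$ labels. The latter may depend on the entire task and have no computational limits.

\subsection{Results}

\para{Robust precision} Our main theorem identifies the optimal guarantee and the range of $k$ in which deterministic classifiers reach it.

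\begin{theorem}[Optimal Precision]\label{thm:prec}
For all $p,\gamma\in(0,1)$ and $r_0\ge1$, there is a constant $C$ with the following property. Let $0\le r\le r_0$, $k'=k\ge1$, and $c\ge Ck$. Consider the tasks with $c$ labels and noisy precision at least $p$.
\begin{enumerate}
\item[(a)] On some such task, every classifier, randomized or not, has robust precision at most $T_r(p)+\gamma$.
\item[(b)] If $k\ge C\,(1+r^2\ln(c/k))$, then on every such task SeedGuard with $b=\gamma k/(4c)$ has expected robust precision at least $T_r(p)-\gamma$.
\item[(c)] If $k\le r^2\ln(c/k)/C$, then on some such task every deterministic classifier has robust precision at most $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:prec}. \end{proof}

By Lemma~\ref{lem:np} and Jensen's inequality, the classifier with secret noise has robust precision at least $T_r(p)$ for all $k$ and $c$. So part (c) gives a gap between randomized and deterministic classifiers that can be arbitrarily close to $1$. In terms of the radius, deterministic classifiers can lose all precision at $R=O(\sigma\sqrt{k/\ln(c/k)})$, and part (b) shows that this is the right scale. The regime in (c) requires $c$ to be exponential in $k$. If every input has at most $d$ ground truth labels, the proof of (b) works with $b=\gamma k/(4d)$ and with $\ln(3+d/k)$ in place of $\ln(c/k)$.

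\para{Robust recall} Here we allow $k\ge k'$, as in the experiments of~\cite{multiguard}. Let $V_{\kappa,r}$ be the largest convex function on $[0,1]$ that lies below $p\mapsto\min\{1,\kappa T_r(p)\}$. In particular, $V_{1,r}=T_r$.

\begin{theorem}[Optimal Recall]\label{thm:rec}
Let $k\ge k'$ and $p\in(0,1)$. Consider the tasks with noisy recall at least $p$ and any number of labels.
\begin{enumerate}
\item[(a)] On every such task, SeedGuard with $b=k^{-1/4}$ has expected robust recall at least
\[
V_{\kappa,r}(p)-O\Big((1+\sqrt r)\Big(\frac{\ln 2k}{k}\Big)^{1/4}\Big),
\]
where the implied constant is absolute.
\item[(b)] Fix $\kappa$, $r$, $p$, and $\gamma>0$. If $k'$ is large enough, then on some such task every classifier, randomized or not, has robust recall at most $V_{\kappa,r}(p)+\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:rest}. \end{proof}

\para{Comparison with MultiGuard} The next bounds concern the true robustness of MultiGuard. A tighter certificate for the same classifier cannot overcome them.

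\begin{proposition}[Limits of Voting]\label{prop:vote}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k=k'$ and $c>k/(1-p)$, there is a task with noisy precision $p$ on which MultiGuard has precision $0$, even when $R=0$.
\item[(b)] Let $k\ge k'$ and $p_0=T_{-r}(k'/(k+1))$. Over tasks with noisy recall at least $p$, the infimum of MultiGuard's robust recall is at most $\max\{0,(p-p_0)/(1-p_0)\}$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:rest}. \end{proof}

A defense that does not see the data needs a seed. Indeed, suppose all label probabilities at $\x$ are equal, and $h$ is any deterministic classifier built from $f$ alone. Then $L=[c]\setminus h(\x)$ gives noisy precision $1-k/c$, while $h$ has precision $0$.

\para{Small $k$} The following variant applies to every $k$, and its certificate is valid for every seed. Unlike SeedGuard, it is tuned to one radius.

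\begin{theorem}[Small $k$]\label{thm:small}
Let $v_1,\dots,v_c$ be independent standard exponential variables, and predict the $k$ labels with the largest values of $T_r(p_i(\x))/v_i$. Label $i$ is predicted at $\x+\delta$ for all $\|\delta\|_2\le R$ if fewer than $k$ labels $j\neq i$ satisfy $p_j(\x)/v_j\ge T_{2r}(p_i(\x))/v_i$. This test fails with probability at most
\[
\Big(\frac{k'-p_i(\x)}{k'-p_i(\x)+T_{2r}(p_i(\x))}\Big)^{k}.
\]
For $k=k'=1$ and noisy recall at least $p$, the expected robust recall is at least $1-\frac{1-p}{2\Phi(-r)}$. If $p\ge\Phi(r)$, no defense, randomized or not, guarantees more.
\end{theorem}
\begin{proof} See Appendix~\ref{app:rest}. \end{proof}

By Proposition~\ref{prop:vote}, the robust error of majority voting in this range can be arbitrarily close to $(1-p)/\Phi(-r)$, which is twice the optimum. Table~\ref{tab} evaluates our formulas in one setting.

\begin{table}[h]
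\centering
\caption{Worst-case guarantees when the noisy precision or recall is $0.9$ and $R=\sigma$. The first three rows are limits as $k\to\infty$. In the first row, $c/k\to\infty$ and $\ln(c/k)=o(k)$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Metric & MultiGuard (at most) & Ours (at least) & Any defense (at most)\\
\midrule
Precision, $k=k'$ & 0 & 0.61 & 0.61\\
Recall, $k=k'$ & 0 & 0.61 & 0.61\\
Recall, $k=2k'$ & 0.37 & 0.86 & 0.86\\
Recall, $k=k'=1$ & 0.37 & 0.68 & 0.68\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined how much adversarial precision and recall can be guaranteed from precision and recall under Gaussian noise when many labels are predicted. Voting does not reach these limits, while voting with fixed public handicaps does. For precision, deterministic classifiers reach the limit above a threshold of order $(R/\sigma)^2\ln(c/k)$ on the number of predicted labels, and they can fail completely below it. Our optimality statements are worst-case, so MultiGuard may still certify more on a particular dataset. Open directions include an empirical comparison, the exact optimum for intermediate $k$, and an efficient certificate that matches Theorem~\ref{thm:cert} and is valid for every seed.

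\appendix

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

In all appendices we rescale the input so that $\sigma=1$ and $R=r$. We write $Z,Z'$ for independent standard Gaussian vectors. For real $r$ and $s$ we have $T_r\circ T_s=T_{r+s}$ and
\begin{equation}\label{eq:deriv}
T_r'(p)=\exp\big(r\Phi^{-1}(p)-r^2/2\big).
\end{equation}
Hence $T_r$ is increasing, and it is convex for $r\ge0$. We first recall two known results.

\begin{lemma}[Neyman--Pearson bound~\cite{cohen,multiguard}]\label{lem:np}
If $\phi$ takes values in $[0,1]$ and $\|\delta\|_2\le r$, then $\E\phi(\x+\delta+Z)\ge T_r(\E\phi(\x+Z))$. In particular,
\[
p_i(\x+\delta)\ge T_r(p_i(\x)),\qquad
\frac1{k'}\sum_{i\in L}p_i(\x+\delta)\ge T_r\Big(\frac1{k'}\sum_{i\in L}p_i(\x)\Big).
\]
\end{lemma}

\begin{lemma}[Gaussian hypercontractivity~\cite{nelson}]\label{lem:hc}
For $\rho\in[0,1]$, let $U_\rho\phi(\z)=\E\phi(\rho\z+\sqrt{1-\rho^2}Z')$. Then $\|U_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}$ under the standard Gaussian measure. In particular, if $\phi$ takes values in $[0,1]$, then
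\[
\E[U_\rho\phi(Z)^2]\le(\E\phi(Z))^{2/(1+\rho^2)}.
\]
\end{lemma}

If $\varepsilon\ge1/18$, then $\lambda\le0$, the right side of~\eqref{eq:b} is negative, and the theorem is trivial. So assume $\varepsilon<1/18$. Define
\[
\rho^2=\frac{\varepsilon^2}{10\Lambda},\qquad
\mu_\delta=\mathcal N(\x+\delta,\rho^2I),\qquad
Y_j(\z)=\lambda\Pr\big(j\in f_{k'}(\z+\sqrt{1-\rho^2}Z')\big).
\]
Then $\sum_jY_j(\z)=\lambda k'\le k$ for every $\z$. Under $\z\sim\mu_\delta$, the mean of $Y_j$ is $y_j=\lambda p_j(\x+\delta)$. We suppress the dependence of $y_j$ on $\delta$. The next lemma shows that $Y_j$ stays close to this mean.

\begin{lemma}\label{lem:var}
For every $\delta$ and $j$, the standard deviation of $Y_j$ under $\mu_\delta$ is at most $\frac\varepsilon2(y_j+b)$.
\end{lemma}
\begin{proof}
Let $\phi(\mathbf w)=\big(\lambda\,\I(j\in f_{k'}(\x+\delta+\mathbf w))+b\big)/(\lambda+b)$. This function takes values in $[0,1]$, and its mean is $\bar\phi=(y_j+b)/(\lambda+b)\ge\exp(-\Lambda)$. Also, $U_\rho\phi(Z)$ has the law of $(Y_j+b)/(\lambda+b)$ under $\mu_\delta$. Since $2/(1+\rho^2)\ge2-2\rho^2$, Lemma~\ref{lem:hc} gives
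\[
\frac{\operatorname{Var}(Y_j)}{(y_j+b)^2}\le\bar\phi^{-2\rho^2}-1\le\exp(\varepsilon^2/5)-1\le\frac{\varepsilon^2}{4}.\qedhere
\]
\end{proof}

Next, we compare a threshold at the mean with an averaged threshold. The error is itself bounded by an average, which lets us change the measure afterwards. For $Y,w\ge0$ and $v>0$, define
\[
K_w(Y,v)=\frac{\varepsilon^2(Y+w)^2}{\varepsilon^2(Y+w)^2+(Y-v)^2}\in[0,1].
\]
Each handicap has density at most $1$, and $\int_{\mathbb R}a^2/(a^2+t^2)\,dt=\pi a$ for $a>0$. Hence
\begin{equation}\label{eq:K}
\E_{v_j}K_w(Y,v_j)\le\pi\varepsilon(Y+w).
\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $Y\ge0$ be a random variable with mean $y$ and standard deviation $s\le\varepsilon(y+w)$, where $y+w>0$. For every $v>0$,
\[
\big|\I(v<y)-\Pr(v<Y)\big|\le3\,\E K_w(Y,v).
\]
\end{lemma}
\begin{proof}
Let $a=\varepsilon(y+w)$. By Cantelli's inequality and $s\le a$, the left side is at most $a^2/(a^2+(y-v)^2)$. Let $A=\varepsilon(Y+w)$ and $B=A^2+(Y-v)^2>0$. Then $\E A=a$ and
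\[
\E B=a^2+\varepsilon^2s^2+s^2+(y-v)^2\le3\big(a^2+(y-v)^2\big).
\]
The Cauchy--Schwarz inequality gives $\E K_w(Y,v)=\E[A^2/B]\ge(\E A)^2/\E B$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $h_j(\z,v_j)$ be functions with $|h_j|\le4$ and $\sum_j\E_{v_j}h_j(\z,v_j)^2\le8k$ for all $\z$. Let $S(\z)=\sum_j\big(h_j(\z,v_j)-\E_{v_j}h_j(\z,v_j)\big)$. With probability at least $1-\alpha/2$ over the seed, $\E_{\mu_\delta}S\le8\varepsilon k$ for all $\|\delta\|_2\le r$.
\end{lemma}
\begin{proof}
Let $\theta=\varepsilon/2$, so that $|\theta h_j|\le1$. We have $\exp(a)\le1+a+a^2$ for $|a|\le1$. By independence of the handicaps, $\E_v\exp(\theta S(\z))\le\exp(8\theta^2k)$ for each $\z$. By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha/2$,
\[
\ln\E_{\mu_0}\exp(\theta S)\le8\theta^2k+\ln(2/\alpha)\le3\varepsilon^2k.
\]
This event does not involve $\delta$. For $\|\delta\|_2\le r$,
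\[
\mathrm{KL}(\mu_\delta\|\mu_0)\le\frac{r^2}{2\rho^2}=\frac{5r^2\Lambda}{\varepsilon^2}\le\varepsilon^2k.
\]
The Donsker--Varadhan inequality (see~\cite{blm}) now gives
\[
\theta\,\E_{\mu_\delta}S\le\mathrm{KL}(\mu_\delta\|\mu_0)+\ln\E_{\mu_0}\exp(\theta S)\le4\varepsilon^2k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
We apply Lemma~\ref{lem:uniform} twice.

\para{Bounding the number of qualifying labels} For $j\in[c]$, let $h_j^+=\I(v_j<Y_j)+3K_0(Y_j,v_j)$. We claim that $\I(v_j<y_j)\le\E_{\mu_\delta}h_j^+$. This is trivial if $v_j\ge y_j$. Otherwise $y_j>b$, so Lemma~\ref{lem:var} bounds the standard deviation of $Y_j$ by $\varepsilon y_j$, and Lemma~\ref{lem:sandwich} applies with $w=0$.

By~\eqref{eq:K}, $\E_{v_j}h_j^+\le(1+3\pi\varepsilon)Y_j\le2Y_j$. Since $0\le h_j^+\le4$, we get $\sum_j\E_{v_j}(h_j^+)^2\le8k$. By Lemma~\ref{lem:uniform}, with probability at least $1-\alpha/2$, every $\|\delta\|_2\le r$ satisfies
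\[
|\{j:v_j<y_j\}|\le(1+3\pi\varepsilon)(1-18\varepsilon)k+8\varepsilon k\le k.
\]
These are exactly the labels with $p_j(\x+\delta)/v_j>1/\lambda$. They outrank all other labels, so they are all predicted. This proves~\eqref{eq:a}.

\para{Bounding the number of qualifying labels in $L$} We may assume $b|L|\le k$, since otherwise the right side of~\eqref{eq:b} is negative. For $j\in L$, let $h_j^-=\I(v_j<Y_j)-3K_b(Y_j,v_j)$. Lemmas~\ref{lem:var} and~\ref{lem:sandwich}, with $w=b$, give $\I(v_j<y_j)\ge\E_{\mu_\delta}h_j^-$. We have $(h_j^-)^2\le\I(v_j<Y_j)+9K_b(Y_j,v_j)$, so
\[
\sum_{j\in L}\E_{v_j}(h_j^-)^2\le k+9\pi\varepsilon(k+b|L|)\le8k.
\]
Moreover, $\E_{v_j}h_j^-\ge\min\{1,Y_j\}-b-3\pi\varepsilon(Y_j+b)$. By Lemma~\ref{lem:var}, $\E_{\mu_\delta}\min\{1,Y_j\}\ge\min\{1,y_j\}-\frac\varepsilon2(y_j+b)$. Apply Lemma~\ref{lem:uniform} to the functions $-h_j^-$, and use $3\pi+\frac12<10$. With probability at least $1-\alpha/2$, every $\|\delta\|_2\le r$ satisfies
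\[
|\{j\in L:v_j<y_j\}|\ge\sum_{j\in L}\min\{1,y_j\}-b|L|-10\varepsilon(k+b|L|)-8\varepsilon k.
\]
Replacing $y_j$ by $\kappa p_j(\x+\delta)$ raises the sum by at most $(\kappa-\lambda)k'=18\varepsilon k$. Together with~\eqref{eq:a} and $10\varepsilon\le1$, this proves~\eqref{eq:b}.

\para{Obtaining the certified sizes} The claim for $e_1$ follows from~\eqref{eq:a} and the first bound in Lemma~\ref{lem:np}. If $k\le k'$, the sum in~\eqref{eq:b} equals $\kappa\sum_{i\in L}p_i(\x+\delta)$. The claim for $e_2$ then follows from the second bound in Lemma~\ref{lem:np}.
\end{proof}

\section{Proof of Theorem~\ref{thm:prec}}\label{app:prec}

We need one lemma for part (a) and one for part (c). Let $\mathbf u_1,\dots,\mathbf u_M$ be the standard basis of $\mathbb R^M$. Let $\operatorname{top}_m(\z)$ be the set of indices of the $m$ largest coordinates of $\z$.

\begin{lemma}\label{lem:code}
For every real $r$ and $q,q'\in[0,1]$, we have $|T_r(q)-T_r(q')|\le\exp(r^2/2)\,|q-q'|^{1/2}$. Moreover, for $1\le m<M$ and $a\in[M]$,
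\[
\Pr\big(a\in\operatorname{top}_m(r\mathbf u_a+Z)\big)\ge T_{-r}(m/M)-\exp(r^2/2)M^{-1/4}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:deriv}, $\int_0^1(T_r')^2=\exp(r^2)$. The first claim follows from the Cauchy--Schwarz inequality. Let $Q$ be the $m$th smallest of the $M-1$ uniform variables $\Phi(-Z_j)$, $j\ne a$. The event in question is $\Phi(-r-Z_a)<Q$, and its probability is $\E T_{-r}(Q)$. The variable $Q$ has the $\mathrm{Beta}(m,M-m)$ law, with mean $m/M$ and variance at most $1/M$. Thus $\E|Q-m/M|^{1/2}\le M^{-1/4}$, and the second claim follows from the first.
\end{proof}

The next lemma says that if two independent draws of a random set rarely overlap much, then a random subset of the labels nearly contains such a draw with non-negligible probability. Its proof follows~\cite{mnsz}.

\begin{lemma}\label{lem:spread}
Let $\eta,\zeta\in(0,1)$. Let $G,G'$ be independent, identically distributed subsets of $[c]$ of size at most $k$. Let $H$ be independent of them and contain each label independently with probability $\eta$. Define
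\[
\Delta=\E\big[\eta^{-|G\cap G'|}\,\I(|G\cap G'|>\zeta k)\big].
\]
With probability at least $1-\zeta-2\Delta/\zeta$ over $H$, we have $\Pr_{G'}(|G'\setminus H|\le\zeta k)\ge\zeta\eta^k/2$.
\end{lemma}
\begin{proof}
Let $W(J)=\E_{G'}[\eta^{-|G'|}\I(G'\subseteq J)]$. For a fixed $G$, the set $H\cup G$ has the law of $H$ conditioned on containing $G$. Hence $W$ is the density of the law of $H\cup G$ with respect to the law of $H$, and
\[
\Pr\big(W(H\cup G)\le\zeta\big)=\E\big[W(H)\,\I(W(H)\le\zeta)\big]\le\zeta.
\]
Split $W(H\cup G)=W_1+W_2$, where $W_1$ is the contribution of the sets $G'$ with $|G\cap G'|\le\zeta k$. Since $\Pr_H(G'\subseteq H\cup G)=\eta^{|G'\setminus G|}$, we have $\E W_2=\Delta$. So $\Pr(W_2\ge\zeta/2)\le2\Delta/\zeta$, and $W_1\ge\zeta/2$ with probability at least $1-\zeta-2\Delta/\zeta$. Every $G'$ that contributes to $W_1$ satisfies $G'\setminus H\subseteq G\cap G'$. Therefore $W_1\le\eta^{-k}\Pr_{G'}(|G'\setminus H|\le\zeta k)$, and the right side depends only on $H$.
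\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}(a)]
Let $\xi=\exp(r_0^2/2)M^{-1/4}$ and $m=\lceil M\,T_r(p+\xi)\rceil$. By Lemma~\ref{lem:code} and $T_r(q)\le q$, we can choose $M$, depending only on $p,\gamma,r_0$, so that $p+\xi<1$, $1\le m<M$, and $m/M\le T_r(p)+\gamma$.

The labels are the pairs $(J,t)$, where $J$ is an $m$-subset of $[M]$ and $t\in[k]$. We take $C\ge\binom Mm$ and add labels that are never correct until there are $c$ labels. Draw $a$ uniformly from $[M]$, and set
\[
\x=r\mathbf u_a,\qquad L=\{(J,t):a\in J\},\qquad f_k(\z)=\{(\operatorname{top}_m(\z),t):t\in[k]\}.
\]
By Lemma~\ref{lem:code}, the noisy precision is at least $p$. The attacker moves every input to the origin. There the prediction is independent of $a$, and each label belongs to $L$ with probability at most $m/M$. So the robust precision is at most $m/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}(b)]
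Apply Theorem~\ref{thm:cert} with $\alpha=\gamma/4$ to each pair $(\x,L)$. We have $2b|L|\le\gamma k/2$ and $\Lambda=\ln(3+4c/(\gamma k))$. For large $C$, the assumptions on $k$ and $c$ give $36\varepsilon\le\gamma/4$. Using $e_2$, the expected robust precision is at least
\[
\E\,T_r\Big(\frac1k\sum_{i\in L}p_i(\x)\Big)-36\varepsilon-\frac\gamma2-\alpha\ \ge\ T_r(p)-\gamma.
\]
The last step uses Jensen's inequality and the monotonicity of $T_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}(c)]
Let $\eta=(1-p)/2$, $\zeta=\gamma/5$, and $\tau=\frac12\sqrt{\ln(c/k)}$. Since $\min\{1,r\}\ge r/r_0$, the assumption on $k$ implies
\begin{equation}\label{eq:tau}
\min\{1,r\}\,\tau\ge\frac{\sqrt{Ck}}{2r_0}.
\end{equation}
In particular, we can make $\tau$ as large as we like by increasing $C$.

\para{Constructing the task} The input $X$ is a standard Gaussian vector in $\mathbb R^c$. Independently, let $H$ contain each label independently with probability $\eta$. Set
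\[
L=\{j:X_j>\tau\}\setminus H,\qquad f_k(\z)=\operatorname{top}_k(\z).
\]

\para{Bounding the noisy precision} The vectors $N=(X+Z)/\sqrt2$ and $N'=(X-Z)/\sqrt2$ are independent and standard, and $f_k(X+Z)=\operatorname{top}_k(N)$. The number of coordinates of $N$ above $2\tau$ is binomial with mean $k\exp(4\tau^2)\Phi(-2\tau)$. The factor $\exp(4\tau^2)\Phi(-2\tau)$ tends to infinity with $\tau$. By Chebyshev's inequality, all $k$ selected coordinates of $N$ exceed $2\tau$ with probability tending to $1$, uniformly in $k$. Condition on such an $N$. Since $X=(N+N')/\sqrt2$, each selected label $j$ has $X_j>\tau$ with probability at least $\Phi((2-\sqrt2)\tau)$. Independently, it avoids $H$ with probability $1-\eta>p$. So the noisy precision is at least $p$ for large $C$.

\para{Reducing to a distance bound} Let $h$ be any deterministic classifier that predicts $k$ labels. Define
\[
G(\z)=\{j\in h(\z):z_j>\tau-1\},\qquad B_H=\{\z:|G(\z)\setminus H|\le\zeta k\}.
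\]
If $\|\z-X\|_2\le1$, then $L\cap h(\z)\subseteq G(\z)\setminus H$. So whenever $\operatorname{dist}(X,B_H)<\min\{1,r\}$, the attacker can reduce the precision to at most $\zeta$. It suffices to show that this happens with probability at least $1-4\zeta$.

\para{Nearby predictions rarely overlap} Let $t=C_1/\tau^2$, with $C_1=C_1(p,\gamma)$ chosen below. For large $C$ we have $t<1$ and $\tau\ge2$. Let $X_0$ be a standard Gaussian vector independent of $H$, and let $\nu=\mathcal N(\sqrt{1-t}\,X_0,tI)$. Given $X_0$, draw $X,X',X''$ independently from $\nu$. Each is standard Gaussian, so we may use $X$ as the input.

For a set $J$ of $m$ labels, let $A_J=\{\z:J\subseteq G(\z)\}$. All coordinates in $J$ exceed $\tau-1$ on $A_J$, so
\[
\Pr(X'\in A_J)\le\Phi(1-\tau)^m\le\exp(-m\tau^2/8).
\]
Apply Lemma~\ref{lem:hc} to the indicator of $A_J$ with $\rho=\sqrt{1-t}$. Since $2/(2-t)\ge1+t/2$,
\[
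\Pr(X'\in A_J,\ X''\in A_J)\le\Pr(X'\in A_J)^{1+t/2}\le\Pr(X'\in A_J)\exp(-mC_1/16).
\]
Also $\sum_{|J|=m}\Pr(X'\in A_J)=\E\binom{|G(X')|}{m}\le\binom km$. Hence
\[
\Pr\big(|G(X')\cap G(X'')|=m\big)\le\binom km\exp(-mC_1/16).
\]
Let $\Delta(X_0)$ be the quantity in Lemma~\ref{lem:spread} for $G(X')$ and $G(X'')$, conditional on $X_0$. For $m>\zeta k$ we have $\binom km\le(3/\zeta)^m$. Therefore
\[
\E\Delta(X_0)\le\sum_{m\ge1}\Big(\frac{3\exp(-C_1/16)}{\zeta\eta}\Big)^m\le\zeta^2,
\]
where we choose $C_1$ large enough for the last inequality.

\para{Finding the perturbation} Apply Lemma~\ref{lem:spread} conditionally on $X_0$, and then average. With probability at least $1-3\zeta$ over $(X_0,H)$, we have $\nu(B_H)\ge\zeta\eta^k/2$. Fix such a pair. The Gaussian isoperimetric inequality (see~\cite{blm}) states that for all $s\ge0$,
\[
\nu\big(\{\z:\operatorname{dist}(\z,B_H)\le s\sqrt t\}\big)\ge\Phi\big(\Phi^{-1}(\nu(B_H))+s\big).
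\]
We have $\Phi^{-1}(q)\ge-\sqrt{2\ln(1/q)}$, and $X$ has law $\nu$ given $(X_0,H)$. So with conditional probability at least $1-\zeta$,
\[
\operatorname{dist}(X,B_H)\le\sqrt t\,\Big(\sqrt{2\ln\frac{2}{\zeta\eta^k}}+\sqrt{2\ln\frac1\zeta}\Big)\le\frac{C_2\sqrt k}{\tau},
\]
where $C_2$ depends only on $p$ and $\gamma$. By~\eqref{eq:tau}, this is less than $\min\{1,r\}$ for large $C$. The robust precision of $h$ is therefore at most $4\zeta+\zeta=\gamma$.
\end{proof}

In this task, $L$ is random given the input. To make it a function of the input, append a coordinate in $[0,r/2]$ that encodes $H$ and that $f$ ignores. The attacker sets this coordinate to zero and runs the attack above with radius $r/2$. Only the constant $C$ changes.

\section{Proofs of the Remaining Results}\label{app:rest}

We use the following operation on a task with finitely many inputs. For a large number $s$, redefine $f_{k'}(\z)=[k']$ on the half-space $z_1<-s$, and mix in the pair $(-2s\,\mathbf u_1,\{1\})$ with weight $t$. As $s\to\infty$, the noisy recall of the new pair tends to $1$, and the change for the old pairs tends to $0$. We call this \emph{adding an easy input with weight $t$}.

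\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Write $V=V_{\kappa,r}$. This function is convex and nonnegative with $V(0)=0$. So it is nondecreasing, and it is continuous on $(0,1)$.

(a) Apply Theorem~\ref{thm:cert} with $\alpha=k^{-1/4}$. We may assume $\varepsilon<1/18$. Label $i\in L$ is counted in $e_1$ with probability at least
\[
\min\{1,\lambda T_r(p_i(\x))\}-b\ \ge\ V(p_i(\x))-18\varepsilon-b.
\]
Average over $i\in L$ and over the task. By Jensen's inequality, the expected robust recall is at least $V(p)-18\varepsilon-b-\alpha$. Since $\kappa\le k$, we have $\Lambda=O(\ln2k)$, which gives the stated error.

(b) Choose $p'\in(p,1)$ with $V(p')<V(p)+\gamma$. The point $(p',V(p'))$ is a convex combination of points on the graph of $\min\{1,\kappa T_r\}$. Let $t$ be the total weight of the points of height $1$, and merge the others using the convexity of $T_r$. This gives $q\in[0,1]$ with
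\[
(1-t)q+t>p,\qquad(1-t)\kappa T_r(q)+t<V(p)+\gamma.
\]
Both inequalities are strict, so we may assume $0<q<1$.

Let $M=\lceil k'/T_r(q)\rceil>k'$ and $c=\max\{M,k\}$. Draw $a$ uniformly from $[M]$, and set $\x=r\mathbf u_a$, $L=\{a\}$, and $f_{k'}=\operatorname{top}_{k'}$. By Lemma~\ref{lem:code}, the noisy recall is at least $q-o(1)$ as $k'\to\infty$. Moving each input to the origin limits the recall of any classifier to $k/M\le\kappa T_r(q)$. Adding an easy input with weight $t$ gives the required task.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
(a) Every vector in $[0,1]^c$ with sum $k$ is a convex combination of indicator vectors of $k$-sets. So it is the vector of label probabilities of some base classifier at a given input. Give probability $1-p$ to each of $k$ wrong labels. Let the other $c-k$ labels form $L$, each with probability $pk/(c-k)<1-p$. The noisy precision is $p$, and MultiGuard predicts exactly the wrong labels.

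(b) Take $c=k+1$ and inputs in $\mathbb R^2$. The base classifier predicts label $1$ exactly when $z_1>\theta$. It uses $z_2$ to fill its remaining slots from the other $k$ labels, in a way that is uniform when $z_2$ is standard Gaussian. Choose $\theta$ so that $\Phi(-\theta)$ is slightly below $k'/(k+1)$. At the origin, label $1$ has probability below $k'/(k+1)$ and every other label has probability above it. So MultiGuard omits label $1$ there. The pair $(r\mathbf u_1,\{1\})$ thus has robust recall $0$, while its noisy recall $\Phi(r-\theta)$ is arbitrarily close to $p_0$. Add an easy input with weight slightly above $\max\{0,(p-p_0)/(1-p_0)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Write $p_j=p_j(\x)$. Applying Lemma~\ref{lem:np} in both directions gives
\[
T_{2r}(p_j)\le T_r(p_j(\x+\delta))\le p_j\qquad\text{for all $j$ and all }\|\delta\|_2\le r.
\]
So the test implies that label $i$ is predicted throughout the ball.

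The probability bound is trivial if $p_i=0$. Otherwise, view $v_j/p_j$, for $j\neq i$, as the first arrival times of independent Poisson processes with rates $p_j$. Their union has rate $k'-p_i$. If the test fails, the union has at least $k$ arrivals by time $v_i/T_{2r}(p_i)$, which is an independent exponential time with rate $T_{2r}(p_i)$. By memorylessness, this event has the stated probability.

Now let $k=k'=1$. By~\eqref{eq:deriv}, the convex function $q\mapsto1-q+T_{2r}(q)$ is minimized at $q=\Phi(r)$, where it equals $2\Phi(-r)$. So the test fails with probability at most $(1-p_i)/(2\Phi(-r))$. Averaging over $i\in L$ and over the task gives the lower bound on robust recall.

For the upper bound, take the inputs $-r$ and $r$ in $\mathbb R$ with equal probability, give them the labels $1$ and $2$, and let $f$ predict by sign. The noisy recall is $\Phi(r)$. Both inputs can be moved to the origin, so every classifier has robust recall at most $1/2$. This settles the case $p=\Phi(r)$. For $\Phi(r)<p<1$, add an easy input with weight slightly above $1-(1-p)/\Phi(-r)$. The case $p=1$ is trivial.
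\end{proof}

\end{document}
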